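\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pw}{\mathbb{P}_w}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Xf}{\mathcal{X}_{\mathrm f}}
\newcommand{\kf}{\kappa_{\mathrm f}}
\newcommand{\kM}{\kappa_{\mathrm{MPC}}}
\newcommand{\xr}{x_{\mathrm{ref}}}
\newcommand{\ur}{u_{\mathrm{ref}}}
\DeclareMathOperator{\diam}{diam}

\title{A Short Proof of a Corrected Robust MPC Theorem\\
for Reach-Avoid-Stay Specifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

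\begin{document}
\maketitle

\begin{abstract}
We study the theorem of Bahari Kordabad, Nayak, Soudjani and Schmuck that the
value function of a robust model predictive controller (MPC) certifies
almost-sure reachability for a linear system with bounded noise. Its proof
treats the value function as continuous. We show by a scalar example that,
under the stated assumptions, the MPC law may admit no reach certificate at
all. We then give a short, self-contained proof of a corrected theorem. The
feasibility, avoidance and nominal decrease claims need no new hypothesis. The
reach condition is proved at every state whose successors are feasible, for a
positive definite state weight and a bounded value function, in two cases. In
the first, the value function is uniformly continuous, as the original proof
presumes. In the second, the state, input and terminal sets are convex, the
obstacle tightening is strict, and the disturbance set is a polytope or a
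neighborhood of the origin. There the value function may jump, and one convex
combination of two plans replaces all continuity arguments. For a safe,
robustly invariant target, the reach-avoid-stay specification follows almost
surely, provided that the MPC stays feasible.
\end{abstract}

\section{Introduction}\label{sec:intro}

Temporal logic requirements that depend on a changing context can be broken
into reach-avoid-stay (RAS) tasks~\cite{nayak}. In each task the state has to
keep out of a forbidden set, arrive at a target, and never leave it again.
Bahari Kordabad, Nayak, Soudjani and Schmuck~\cite{source} solve such tasks
for disturbed linear systems with robust model predictive control (MPC). Their
main result, \cite[Theorem~9]{source}, has four parts: initial feasibility,
nominal recursive feasibility, avoidance, and the construction of a reach
certificate from the MPC value function $V$.

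The difficulty lies in the fourth part. Without disturbances, $V$ drops by a
fixed amount at each step outside the target, and one has to show that small
disturbances do not cancel this drop. In~\cite{source} this is deduced from
the continuity of $V$. But think of a robot that has just enough input
authority to pass an obstacle on the cheaper side. An arbitrarily small push
can force it onto the other side, and then $V$ jumps. The problem goes beyond
the proof: in Example~\ref{ex:false}, all assumptions of~\cite{source} hold
and the MPC law has no reach certificate. \emph{For the MPC law, the fourth
part is therefore false as printed, and what we prove is a corrected
statement.}

The idea of our proof is as follows. Let $z_1$ be the nominal successor of the
current state. The usual shifted plan starts at $z_1$ and is cheap. The
optimal plan at a disturbed successor $z_1+Cv$ may be expensive, but its cost
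is bounded. Mixing the two with weights $1-t$ and $t$ gives a trajectory from
$z_1+tCv$ that is still cheap when $t$ is small. It satisfies every convex
constraint automatically. It also clears the obstacle, provided that the shift
releases some of the safety margin built into the MPC.

\smallskip
\noindent\textbf{Related Work.}
Shifting a plan is the classical tool of MPC stability theory~\cite{mayne},
and constraint tightening is treated in~\cite{chisci}. Grimm et
al.~\cite{grimm} showed that nominally stabilizing MPC can fail under
arbitrarily small disturbances, and Example~\ref{ex:false} is in that spirit.
Robustness is usually obtained either (I) by first proving that the value
function is continuous, as for convex problems~\cite{grimm,goulart}, or (II)
by carrying a warm start along with the state and using its cost as a Lyapunov
function~\cite{allan}. Mu\~noz-Carpintero and Cannon~\cite{munoz} pass from
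input-to-state stability to almost-sure convergence when small disturbances
have positive probability. The reach condition used here comes
from~\cite{majumdar}. Convex combinations are a familiar device in tracking
MPC~\cite{limon}, and our cost estimate is the textbook one by which a bounded
convex function is shown to be continuous at interior points.

A revised version~\cite{revised} of~\cite{source} uses the cost of the applied
plan as the certificate and allows controllers with memory. We neither reprove
that result nor compare with its proof. Our subject is the original statement,
which concerns the optimal value and the memoryless MPC law.

\smallskip
\noindent\textbf{Contributions.}
No external result is used in the proofs.
\begin{itemize}
\item[$\triangleright$] We prove the corrected theorem
(Theorem~\ref{thm:mpc}). It covers the setting tacitly used in~\cite{source}:
a positive definite state weight, feasible successors, and a bounded,
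uniformly continuous $V$. Continuity can be replaced by convexity and
tightening conditions on the data (Assumption~\ref{as:reg}(b)). This second
case is the new step. It needs no continuity theory for parametric programs,
no comparison functions and no extended state, and its constants are explicit.
\item[$\triangleright$] We derive almost-sure reachability from a certificate
that is bounded on an invariant set by one short induction
(Theorem~\ref{thm:cert}).
\item[$\triangleright$] We show that, if the reach condition may use an input
other than the MPC input, then a certificate exists on the whole feasible set
under the original assumptions and a positive definite state weight
(Proposition~\ref{prop:free}).
\item[$\triangleright$] We show by examples that a correction cannot be
avoided.
\end{itemize}

\smallskip
\noindent\textbf{Outline.}
Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:main} contains the
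results and their proofs, Section~\ref{sec:ex} the examples, and
Section~\ref{sec:conc} closing remarks.

\section{Preliminaries}\label{sec:pre}

\subsection{System and Specification}
The system is
\begin{equation}\label{eq:dyn}
x_{k+1}=Ax_k+Bu_k+Cw_k ,
\end{equation}
with $x_k\in\R^n$, inputs $u_k\in U$, and i.i.d.\ disturbances $w_k$ with law
$\Pw$ on $W$. A bounded set $X\subset\R^n$ of admissible states is given. A
\emph{policy} is a Borel map $\kappa:\R^n\to U$, and sums of sets are
Minkowski sums. The avoid set and the target are
\[
\cA=\{x: g(x)<0\},\qquad \cR=\{x: h(x)\le 0\}.
\]

\begin{assumption}[{\cite[Assumption~7]{source}}]\label{as:sets}
The functions $g$ and $h$ are proper, closed and convex. The set $W$ is
compact and convex, and $\Pw(\|w\|\le\eta)>0$ for every $\eta>0$.
\end{assumption}

In particular, $0\in W$ and $\cR$ is closed. We never use the convexity of $g$
or $h$, so the proofs also apply to unions of obstacles.

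\subsection{Problem Formulation}
\begin{problem}\label{prob}
Given $x_0$, find a policy under which~\eqref{eq:dyn} satisfies
$\Diamond\square\cR\wedge\square\neg\cA$ with probability one. That is, almost
surely, $x_k\notin\cA$ for all $k$ and $x_k\in\cR$ for all large $k$.
\end{problem}

How such tasks are assembled into a context-triggered specification is a
separate question~\cite{nayak,revised}, which we do not address.

\section{From MPC Plans to RAS Certificates}\label{sec:main}

\subsection{Sufficient Conditions for RAS}
Let $r:\R^n\to\R$ be positive outside $\cR$, and let $\delta>0$ and
$\varepsilon\in(0,1]$. The avoid, reach and stay conditions of~\cite{source},
at a state $x$ with input $u$, are
\begin{align}
&g(Ax+Bu+Cw)\ge0\quad\forall w\in W,
&&\text{if }x\notin\cA,\label{eq:avoid}\\
&\Pw\bigl(r(Ax+Bu+Cw)\le r(x)-\delta\bigr)\ge\varepsilon,
&&\text{if }x\notin\cA\cup\cR,\label{eq:reach}\\
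&h(Ax+Bu+Cw)\le0\quad\forall w\in W,
&&\text{if }x\in\cR.\label{eq:stay}
\end{align}
Call a set $S$ \emph{invariant} under $\kappa$ if
$Ax+B\kappa(x)+CW\subseteq S$ for all $x\in S$. The next result is
\cite[Theorem~6]{source}, with the invariant set made explicit as
in~\cite{revised}. We replace the layers of~\cite{source} and the time blocks
of~\cite{revised,munoz} by a supremum argument familiar from Markov chains.

\begin{theorem}\label{thm:cert}
Let $S$ be invariant under a policy $\kappa$, and let $r$ be bounded above on
$S$. If \eqref{eq:avoid}--\eqref{eq:stay} hold on $S$ with $u=\kappa(x)$, then
$\kappa$ solves Problem~\ref{prob} for every $x_0\in S\setminus\cA$.
\end{theorem}

\begin{proof}
By \eqref{eq:avoid} and \eqref{eq:stay}, the sets $S\setminus\cA$ and
$S\cap\cR$ are invariant, so only reachability remains. Let $\varphi(x)$ be
the probability of never visiting $\cR$ from $x$, and let
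$s=\sup_{S\setminus\cA}\varphi$. We claim that, for $x\in S\setminus\cA$ and
$j=0,1,\dots$,
\[
r(x)\le j\delta\quad\Longrightarrow\quad \varphi(x)\le(1-\varepsilon^j)s .
\]
This is clear for $x\in\cR$, which covers $j=0$. For $x\notin\cR$, the number
$\varphi(x)$ is the mean of $\varphi$ at the next state. So \eqref{eq:reach}
and the claim for $j-1$ give
$\varphi(x)\le\varepsilon(1-\varepsilon^{j-1})s+(1-\varepsilon)s
=(1-\varepsilon^j)s$. Taking $j\delta\ge\sup_S r$ yields
$s\le(1-\varepsilon^j)s$, and hence $s=0$.
\end{proof}

\subsection{Certificates from Robust MPC}
We recall the controller of~\cite{source}. Fix a horizon $N\ge1$ and put
\[
E_0=\{0\},\qquad E_{i+1}=E_i+A^iCW,\qquad
\cX_i=\{x\in X: g\ge0\text{ on }x+E_i\}.
\]
Given a terminal set $\Xf$, a \emph{plan from $x$} is a tuple
$p=(z_0,\dots,z_N;u_0,\dots,u_{N-1})$ with $z_0=x$, $z_N\in\Xf$, and
\[
z_{i+1}=Az_i+Bu_i,\qquad u_i\in U,\qquad z_i\in\cX_i\qquad(0\le i<N).
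\]
Its cost is $J(p)=T(z_N)+\sum_{i<N}\ell(z_i,u_i)$, where
\[
\ell(x,u)=\|x-\xr\|^2_{Q_\ell}+\|u-\ur\|^2_{R_\ell},\qquad
T(x)=\|x-\xr\|^2_{Q_T}.
\]
Here $\xr$ is an interior point of $\cR$, $\ur$ is a reference input,
$Q_\ell\succeq0$, and $Q_T,R_\ell\succ0$. Thus $J$ is convex and nonnegative.

Let $F$ be the set of states from which a plan exists. As in~\cite{source},
the least cost $V(x)$ of a plan from $x\in F$ is taken to be attained, and
$\kM(x)$ is the first input of a chosen optimal plan. Write
\[
f(x)=Ax+B\kM(x),\qquad D=\{x\in F: f(x)+CW\subseteq F\}.
\]
So $F$ is the set where the MPC law is defined, and $D$ is the set where $V$
is defined at every successor, as the proof in~\cite{source} requires.

\begin{assumption}[{\cite[Assumption~8]{source}}]\label{as:term}
We have $\emptyset\ne\Xf\subseteq\cX_N$, and for each $z\in\Xf$ there is
$\kf(z)\in U$ such that $z^+=Az+B\kf(z)$ satisfies $z^+\in\Xf$ and
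$T(z^+)+\ell(z,\kf(z))\le T(z)$.
\end{assumption}

The following assumption is our correction.

\begin{assumption}\label{as:reg}
We have $Q_\ell\succ0$, the function $V$ is bounded on $F$, and at least one
of the following holds.
\begin{enumerate}
\item[(a)] $V$ is uniformly continuous on $F$.
\item[(b)] The sets $X$, $U$ and $\Xf$ are convex, and $W$ is a polytope or a
neighborhood of $0$. Moreover, the tightening is \emph{strict}: for some
$\rho>0$ and all $1\le i<N$, each point of $X$ within distance $\rho$ of a
point of $\cX_{i+1}$ lies in $\cX_i$.
\end{enumerate}
\end{assumption}

With alternative (a), this lists what the proof in~\cite{source} relies on
without assuming it. Uniformity is what makes $\varepsilon$ independent of the
state, and it follows from continuity when $F$ is compact.

Alternative (b) can be checked on the data. The function $V$ is bounded
whenever $U$ is. The tightening is strict whenever each $A^iCW$, $1\le i<N$,
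contains the closed $\rho$-ball about $0$, because $\|y-z\|\le\rho$ then gives
$y+E_i\subseteq z+E_{i+1}$. For the robot of~\cite{source}, $A=C=I$ and $X$,
$U$, $W$ are boxes, so (b) holds with $\rho=0.03$ for any convex terminal set.

\begin{theorem}\label{thm:mpc}
Let Assumptions~\ref{as:sets} and~\ref{as:term} hold. Then:
\begin{enumerate}
\item $\Xf\subseteq F$ (initial feasibility).
\item $f(F)\subseteq F$ (nominal recursive feasibility).
\item The avoid condition~\eqref{eq:avoid} holds on $F$ with $u=\kM(x)$.
\item $V(f(x))\le V(x)-\ell(x,\kM(x))$ on $F$. If Assumption~\ref{as:reg} also
holds, then there are $\delta,\varepsilon>0$ and a bounded function $r$,
positive outside $\cR$ and equal to $V$ on $F\setminus\cR$, such that the
reach condition~\eqref{eq:reach} holds on $D$ with $u=\kM(x)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $0\in W$, the sets $E_i$ increase, and so
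$\Xf\subseteq\cX_N\subseteq\dots\subseteq\cX_0$.

\smallskip
1) From a point of $\Xf$, applying $\kf$ for $N$ steps gives a plan.

\smallskip
2) Take the chosen optimal plan $(z_0,\dots,z_N;u_0,\dots,u_{N-1})$ from
$x\in F$. Delete its first step and append one step of $\kf$. By the
inclusions above and Assumption~\ref{as:term}, this gives a plan $p$ from
$z_1=f(x)$ with
\begin{equation}\label{eq:shift}
V(z_1)\le J(p)\le V(x)-\ell(x,u_0).
\end{equation}

\smallskip
3) We have $z_1\in\cX_1$, so $g\ge0$ on $z_1+CW$.

\smallskip
4) The decrease is \eqref{eq:shift}. Under Assumption~\ref{as:reg}, and since
$\xr$ is interior to $\cR$, there are $c,M>0$ with $\ell(x,u)\ge c$ for
$x\notin\cR$ and $V\le M$ on $F$. Let $r=0$ on $\cR$, $r=V$ on
$F\setminus\cR$, and $r=M$ elsewhere. Then $r$ is bounded, $r>0$ outside
$\cR$, and $r\le V$ on $F$. It therefore suffices to find $W_0\subseteq W$
with $\varepsilon:=\Pw(W_0)>0$ such that, for $\delta=c/2$,
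\begin{equation}\label{eq:goal}
V(f(x)+Cw)\le V(x)-\delta\qquad\text{for all }x\in D\setminus\cR,\ w\in W_0 .
\end{equation}
In case (a), \eqref{eq:shift} shows that $W_0=\{w\in W:\|w\|\le\eta\}$ works
for small $\eta$.

In case (b), fix $t\in(0,1]$ with $tM\le c/2$ and $t\diam X\le\rho$, and let
$W_0=tW\subseteq W$. Since $W$ is a polytope containing $0$ or a neighborhood
of $0$, the set $tW$ contains all points of $W$ close enough to $0$. Hence
$\Pw(W_0)>0$.

Let $x\in D\setminus\cR$ and $w=tv$ with $v\in W$. Let $p$ be the shifted plan
of step~2, let $q$ be an optimal plan from $z_1+Cv\in F$, and consider
\[
(1-t)p+tq .
\]
This tuple obeys the linear dynamics and starts at
$z_1+Cw\in F\subseteq\cX_0$. By convexity, its inputs lie in $U$, its states
in $X$, and its last state in $\Xf$. For $1\le i<N$, its $i$-th state is
within $t\diam X\le\rho$ of the $i$-th state of $p$, which is
$z_{i+1}\in\cX_{i+1}$, and so it lies in $\cX_i$. The tuple is thus a plan,
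and
\[
V(z_1+Cw)\le(1-t)J(p)+tJ(q)\le V(x)-c+tM\le V(x)-c/2 .\qedhere
\]
\end{proof}

Steps 1--3 and case (a) are the standard argument, as in~\cite{source}. In
case (b) the constants are explicit: $\delta=c/2$ and $\varepsilon=\Pw(tW)$.

For the stay part, assume as in~\cite[Assumption~5]{source} that some feedback
$\kappa_s:\cR\to U$ satisfies~\eqref{eq:stay}. The one-step optimizer used
in~\cite{source} is one choice. Let $\kappa$ be a policy with
\begin{equation}\label{eq:switch}
\kappa=\kM\ \text{ on }F\setminus\cR,\qquad \kappa=\kappa_s\ \text{ on }\cR .
\end{equation}

\begin{corollary}\label{cor}
Let Assumptions~\ref{as:sets}, \ref{as:term} and~\ref{as:reg} hold, and let
$\cR\cap\cA=\emptyset$. If $S\subseteq D\cup\cR$ is invariant under the
policy~\eqref{eq:switch}, then this policy solves Problem~\ref{prob} for every
$x_0\in S$. If $D=F$, one may take $S=F\cup\cR$.
\end{corollary}

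\begin{proof}
The set $S$ does not meet $\cA$. On $S\setminus\cR$, Theorem~\ref{thm:mpc}
gives \eqref{eq:avoid} and \eqref{eq:reach}. On $\cR$, the feedback $\kappa_s$
gives \eqref{eq:stay}, and hence \eqref{eq:avoid}. Now apply
Theorem~\ref{thm:cert}.
\end{proof}

The hypothesis on $S$ says that the MPC stays feasible up to and including the
arrival in $\cR$. The usual tightening argument (cf.~\cite{chisci}) gives a
sufficient condition for $D=F$. Suppose that $\cX_{i+1}+A^iCW\subseteq X$ for
$0\le i<N$, and that every point of $\Xf+A^{N-1}CW$ can be moved into $\Xf$ in
one nominal step. Started at $z_1+Cw$, the inputs $u_1,\dots,u_{N-1}$ then
produce the states $z_{i+1}+A^iCw\in\cX_i$, $0\le i<N$, and one more step
completes a plan.

\subsection{Reach Certificates with a Free Input}
The fourth part of \cite[Theorem~9]{source} does not name the input
in~\eqref{eq:reach}, although its proof and its corollary use $\kM$. If the
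input is left free, a certificate exists without any regularity of $V$ and
without feasibility of the successors. One can use a minimum-time function, in
the manner of minimax reachability~\cite{bertsekas}.

\begin{proposition}\label{prop:free}
Let Assumptions~\ref{as:sets} and~\ref{as:term} hold, and let $Q_\ell\succ0$.
There are $\varepsilon>0$ and a bounded function $r$, positive outside $\cR$,
such that at each $x\in F\setminus\cR$ some $u\in U$
satisfies~\eqref{eq:reach} with $\delta=1$.
\end{proposition}

\begin{proof}
Let $\cR$ contain the closed ball of radius $2\psi>0$ about $\xr$. From
$x\in F$, follow a plan and then $\kf$, without disturbances. The function
$T\ge0$ is bounded on $X$, and each step of $\kf$ from a point farther than
$\psi$ from $\xr$ lowers it by at least $\lambda_{\min}(Q_\ell)\psi^2$. So the
state comes within $\psi$ of $\xr$ in at most $m$ steps, with $m$ independent
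of $x$. Choose $\eta>0$ with $\eta\sum_{i<m}\|A^iC\|\le\psi$.

For $x\in\R^n$, let $r(x)$ be the least $j\le m$ such that some fixed sequence
of $j$ inputs takes $x$ to $\cR$ for all disturbances of norm at most $\eta$.
Put $r(x)=m+1$ if there is no such $j$. Then $r$ vanishes exactly on $\cR$,
and $r\le m$ on $F$ by linearity. At $x\in F\setminus\cR$, the first input of
a shortest sequence lowers $r$ by at least $1$ whenever $\|w\|\le\eta$. Take
$\varepsilon=\Pw(\|w\|\le\eta)$.
\end{proof}

This input need not satisfy~\eqref{eq:avoid}, so Proposition~\ref{prop:free}
cannot replace Theorem~\ref{thm:mpc} in Corollary~\ref{cor}.

\section{Examples}\label{sec:ex}
All examples are scalar, and $w$ is uniform on $W$. Unless stated otherwise,
\[
A=B=C=1,\quad U=[-1,1],\quad \cR=[-\tfrac12,\tfrac12],\quad
\ell(x,u)=x^2+u^2,\quad T(x)=2x^2,
\]
and $\kappa_s(x)=-Ax$. An obstacle $\cA=(a,b)$ is given by $g(x)=(x-a)(x-b)$.

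\begin{example}[The uncorrected statement fails]\label{ex:false}
Let $N=1$, $X=[-1,2]$, $W=[0,\frac12]$, $\cA=(\frac12,1)$ and
$\Xf=\{0,1,2\}$. Then $\cX_1=[-1,0]\cup[1,2]$ contains $\Xf$.
Assumption~\ref{as:term} holds with $\kf(0)=0$ and $\kf(1)=\kf(2)=-1$, since
$0+2\le2$ and $2+5\le8$. So all assumptions of~\cite{source} are met. In
addition, $Q_\ell\succ0$, $V$ is bounded, and $F=X\setminus\cA$. The endpoint
$z_1=2$ is never optimal, because $z_1=1$ is then also available and cheaper.
Hence all successors lie in $[0,\frac12]\cup[1,\frac32]$, and $D=F$.

Let $x>1$, so that $x+u>0$ for every $u\in U$. If $x+u<1$, the next state lies
in $\cA$ with positive probability. If $x+u\ge1$, the next state almost surely
exceeds $1$ again. Thus \emph{no} policy solves Problem~\ref{prob} from
$x_0=2\in\Xf$, contrary to \cite[Corollary~10]{source}. The
policy~\eqref{eq:switch} satisfies \eqref{eq:avoid} and \eqref{eq:stay} on the
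compact invariant set $F$. By Theorem~\ref{thm:cert}, no locally bounded $r$
that is positive outside $\cR$ can satisfy \eqref{eq:reach} on $F$ with
$u=\kM(x)$.

Here $V(1)=2$, while $V(x)\to3$ as $x\downarrow1$. The only requirement of
Assumption~\ref{as:reg}(b) that fails is the convexity of $\Xf$.
\end{example}

\begin{example}[Case (b) allows jumps]\label{ex:jump}
Let $N=2$, $X=[-2,2]$, $W=[-\frac18,\frac18]$, $\cA=(\frac58,\frac78)$ and
$\Xf=\{0\}$. A plan from $x\in X\setminus\cA$ is determined by a point
$z_1\in[-1,\frac12]\cup\{1\}$ with $|z_1-x|\le1$, and it costs
$x^2+(z_1-x)^2+2z_1^2$. Hence $D=F=X\setminus\cA$, and Corollary~\ref{cor}
applies through case (b) with $\rho=\frac18$. However,
$V(\frac32)=\frac{15}4$, while $V(x)\to\frac92$ as $x\downarrow\frac32$.
\end{example}

\begin{example}[Feasibility and the state weight]\label{ex:other}
Let $A=2$, $N=1$, $g\equiv1$, $W=[-\frac12,\frac12]$,
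$X=\Xf=[-\frac34,\frac34]$ and $T(x)=5x^2$. Assumption~\ref{as:term} holds
with $\kf(x)=-\frac43x$, and Assumption~\ref{as:reg} holds through (b). From
$x_0=\frac34$, every input gives $x_1\ge\frac12+w_0$. With probability at
least $\frac14$, the state leaves $F\cup\cR$ and the MPC has no solution. So
the feasibility hypothesis of Corollary~\ref{cor} does not follow from the
others.

Finally, let $A=1$, $B=C=0$, $g\equiv1$, $X=\Xf=[-1,1]$, $\kf=0$ and
$Q_\ell=0$. Assumptions~\ref{as:sets} and~\ref{as:term} hold, but the state
never moves, so \eqref{eq:reach} fails for every $r$ and $u$. Thus
$Q_\ell\succeq0$ is not enough.
\end{example}

\section{Conclusions}\label{sec:conc}
The reach claim of~\cite{source} for the MPC law needs more than the nominal
terminal conditions. With a positive definite state weight and a bounded value
function, it holds wherever the successors are feasible, under either uniform
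continuity or the conditions of Assumption~\ref{as:reg}(b). In the second case
the proof consists of one shift and one convex combination, and it tolerates
the jumps that obstacles create. The examples show that some such hypotheses
are required. We do not claim that ours are the weakest possible.

\end{document}
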